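# WHEN CAN SUM POOLING REPLACE SEQUENCE MODELING IN FUTURE LINK PREDICTION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Link predictors that merely add up event features often match sequence models on temporal graphs. A recent explanation assumes that history-dependent effects are small. We show that history-dependent computation of any strength can be replaced by sum pooling, provided that its memory is bounded, a fraction $\gamma$ of events is dropped at random, and the rest are shuffled within each of $J$ time windows. Events may be dependent, at a cost measured by the relative entropy $\kappa$ of the window counts from independent Poisson counts. In this setting, every recurrent model with $s$ bits of state is simulated, within $\delta$ in total variation and in AUC, by a sum-pooling network. Its depth is polynomial in $J,\kappa,1/\gamma,1/\delta$, and its width is $s\log(2s)$ times such a polynomial. History length and vocabulary size affect only the logarithmic word length. When these four parameters are fixed, multi-pass and bidirectional models are also matched in AUC, with polynomial width. For Poisson counts, depth $O(\gamma^{-1}\log(1/\delta))$ suffices. Lower bounds show that this depth, linear growth in $s$, and polynomial growth in $\kappa$ are each necessary in the worst case. The results concern representation and do not bound the cost of finding the network.

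## 1 INTRODUCTION

A temporal link predictor must condense a history of interactions into a score. Sequence models let the treatment of each event depend on the events before it (Kumar et al., 2019; Rossi et al., 2020; Yu et al., 2023). Pooling models encode events separately and add the encodings, which makes them easy to parallelize.

Anonymous (2027) finds that the two designs perform almost equally on temporal text-attributed graphs. That work also bounds the AUC lost by an additive summary $\sum_i\phi(m_i,t_i)$. The bound requires the predictive state to be additive already, up to small history-dependent corrections, and an extension allows smooth pairwise corrections. Gating, overwriting and retrieval are the operations for which one would choose a sequence model, and they fall outside both results. We therefore ask: **How much can arbitrary sequential processing gain over sum pooling of comparable size?**

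We answer this question for histories in which a few events are missing and fine order is randomized. These conditions describe a lossy log with coarse timestamps. They also describe an ablation that can be run on any trained model. We assume no smoothness, contraction or permutation invariance of the model, and no form for the label. **When dependence among events is bounded, whatever accuracy a recurrent model retains under this perturbation is available to a pooling network of nearly linear size.**

The paper makes three contributions.

- **We replace recurrence by pooling, including for dependent events.** The depth does not depend on the model's memory, and the width is nearly linear in it. One network works for every law within a given relative entropy of a Poisson reference (Theorem 1).
- **We extend the replacement to models with many passes.** It suffices that different parts of the history exchange a bounded number of bits. The width is polynomial in that number when the other parameters are fixed (Theorem 3).
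- **We show which costs are unavoidable.** A single additive summary can require exponential size even for Poisson counts. In that case we determine, up to a constant factor, the worst-case depth at which the size becomes polynomial (Theorem 4).

## 2 Preliminaries and Related Work

### 2.1 Preliminaries

**Histories and Evaluation.** A history $H=\{(m_i,t_i)\}$ has marks in a finite set $\mathcal M$ and times in $[-T,0)$. As in Anonymous (2027), a query has a binary label $Y$ and a context $C$. The context contains an evaluation group $B$ with $\mathbb P(Y=1\mid B)=1/2$, and $\mathrm{AUC}$ denotes within-group AUC averaged over $B$. We take $C$ to be countably valued. All models may depend on $C$, and randomized models use fresh randomness for each query.

**Snapshots and Perturbation.** Divide time into $J$ consecutive windows. The snapshot table $N$ records the number $N_w(m)$ of events with mark $m$ in window $w$. The *perturbed history* $\widetilde H$ independently deletes each event with probability $\gamma$ and gives each survivor a uniformly random time in its window. Throughout, $\gamma,\delta\in(0,1/2]$.

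**Dependence.** Let $\mathrm{Poi}(\mu)$ denote independent Poisson counts with means $\mu$. Given reference means $\mu_C$, the data have *dependence at most $\kappa$* if

$$\mathbb E_C\,\mathrm{KL}\big(P_{N\mid C}\,\|\,\mathrm{Poi}(\mu_C)\big)\le\kappa .$$

Let $n\ge2$ bound the total mass of every reference. Inhomogeneous Poisson histories have $\kappa=0$.

Self-excitation is also allowed. Suppose that, given earlier windows, the counts in each window are independent Poisson variables whose means are determined by a statistic of the past, such as rounded decayed counts. If these statistics occupy $b$ bits in total and are included in $C$, then $\kappa\le b\ln2$. Indeed, given their value $z$, the table is a Poisson table conditioned on an event of probability $\mathbb P(z)$.

**Recurrent Models.** An *$s$-bit recurrent model*, $s\ge1$, has at most $2^s$ states and reads events in time order. Its next state is an arbitrary randomized function of the current state, mark and time. Its score is a randomized function of the final state. This covers finite-precision stacks of gated recurrent, state-space and sliding-window attention layers, with $s$ their total state size.

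**Pooling Networks.** A *pooling network* of depth $D$ computes

$$S_l=\sum_i\phi_l(m_i,t_i,S_1,\dots,S_{l-1})\in\mathbb Z_q^{p_l},\qquad l=1,\dots,D,$$

and outputs a function of $S_1,\dots,S_D$. It may use a shared random seed and an independent random tag on each event, so it can apply the perturbation itself. Its *width* is $p=\sum_lp_l$, and its *size* is $p\lceil\log_2q\rceil$ bits. Depth one is a finite-precision additive summary. In our upper bounds, $\log q=O(\log(n|\mathcal M|p))$, where $p$ is the stated width bound. Nothing is hidden in infinite precision.

### 2.2 Related Work

**Lightweight Temporal Prediction.** Cong et al. (2023) and Anonymous (2027) report strong results from simple architectures. Rahman & Coon (2026) and Karpov et al. (2026) study timestamp shuffling as a diagnostic. Our results give a related diagnostic a consequence for model size.

**Expressivity of Sum Pooling.** Sum pooling is universal for set functions (Zaheer et al., 2017), but the required dimension grows with the set size (Wagstaff et al., 2019). Wang et al. (2026) show that a single additive event layer cannot represent ordered pair interactions uniformly in history length. Murphy et al. (2019) average sequence models over random orders. We bound pooling size by the memory of the competing model.

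**Streaming and Linear Sketches.** Linear sketches can replace streaming algorithms that are correct on long streams with deletions (Li et al., 2014) or modular updates (Hosseini et al., 2019). The equivalence can fail on restricted streams (Kallaugher & Price, 2020). Feldman et al. (2010) convert symmetric streaming computations into mergeable summaries, which need not be additive. Steinhardt et al. (2016) simulate learners that communicate few bits per sample by statistical queries, with losses exponential in that number of bits. Our streams contain only insertions, the model may depend on order, and the recurrent simulation uses the same events as the model.

**Proof Ideas.** Our feature selection is a Poisson analogue of Chang's lemma, which Hosseini et al. (2019) also apply to consecutive pieces of a stream. The principle that noise-stable information is generated by first-order terms comes from Tsirelson (2004). Conditioning on additional observations to weaken dependence follows Montanari (2008) and Raghavendra & Tan (2012). Expanding a protocol over its rectangles follows work on Fourier growth (Girish et al., 2021). The lower bounds adapt pointer chasing (Nisan & Wigderson, 1993) and apply an inequality of Hadar et al. (2019).

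## 3 Replacing Recurrence by Sum Pooling

Write $\Lambda=J(\kappa+1)/(\gamma\delta)$. All implicit constants are absolute.

**Theorem 1 (Near-linear simulation of recurrent models).** *Fix reference means $\mu$ and parameters $J,\kappa,\gamma,\delta$. For every $s$-bit recurrent model, there is a pooling network with*

$$\boxed{\text{depth}\le\Lambda^{O(1)},\qquad \text{width}\le\Lambda^{O(1)}\,s\log(2s)}$$

*and the following property. For every history law with $\mathrm{KL}(P_N\|\mathrm{Poi}(\mu))\le\kappa$, the law of the network's output on $\widetilde H$ is within total variation $\delta$ of the law of the model's final state on $\widetilde H$.*

Since one network serves all these laws, it serves the laws conditioned on $Y=0$ and $Y=1$ simultaneously.

**Corollary 2 (Bounded advantage of recurrence).** *Suppose the data have dependence at most $\kappa$. For every $s$-bit recurrent score $f$, some pooling network $g$ with the bounds of Theorem 1 satisfies*

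$$\big|\mathrm{AUC}(f(\widetilde H))-\mathrm{AUC}(g(\widetilde H))\big|\le\delta .$$

*Depth one suffices if the width is multiplied by $2^s$.*

If the recorded log is itself $\widetilde H$, the corollary applies to every recurrent model run on that log. If the log is $H$, then the model's advantage over $g$ is at most $\delta$ plus the AUC it loses under the perturbation. That loss can be measured without constructing $g$.

**Why does pooling suffice?** The proof in Appendix B cuts time into blocks. Under a Poisson law, a transition with $s$ output bits can respond strongly to only about $s\log s$ individual events and about $s\log s$ aggregate directions. One pooling layer recovers those events and measures those directions. Sampling the next state from this evidence nearly preserves the first-order effect of every event. Shuffling then suppresses higher-order effects inside a block, while deletion suppresses effects that involve many events.

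**Why can events be dependent?** A direct change of measure would cost a factor exponential in $\kappa$. The analysis instead reveals some of the deleted events. Given these and the rest of the stream, a short stretch of history is nearly Poisson, with a random intensity. We show that this intensity acts as a weak tilt plus, occasionally, one arbitrary extra event. The simulation is accurate under both changes.

## 4 Beyond a Single Pass

A model has *bandwidth* $b\ge1$ if the following holds for every division of time into $k$ intervals. Parties who each see one interval can write at most $kb$ bits on a shared blackboard, using a randomized protocol, so that the blackboard and public randomness determine the score.

An $L$-pass or $L$-layer bidirectional recurrent model with $s$-bit states has bandwidth $O(Ls)$. A pooling network of any depth has bandwidth at most its size. The latter class includes attention through a fixed set of latent tokens, when sums are computed in fixed-point arithmetic.

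**Theorem 3 (Shallow pooling for bounded bandwidth).** *Suppose the data have dependence at most $\kappa$, and put $\delta_0=\delta e^{-\kappa/\delta}$. For every score $f$ of bandwidth $b$, there is a pooling network $g$ with*

$$\boxed{\text{depth } D=O\big(\gamma^{-1}\log(1/\delta_0)\big),\qquad \text{width}\le\big(Jb/(\gamma\delta_0)\big)^{O(D)}}$$

*such that $\mathrm{AUC}(g(H))\ge\mathrm{AUC}(f(\widetilde H))-\delta$.*

The depth is independent of the number of windows, passes and layers. In particular, the theorem converts arbitrarily deep pooling networks that tolerate the perturbation into shallow ones. Here $g$ reads the unperturbed history, and the width is polynomial only for fixed $\kappa,\gamma,\delta$. Appendix C gives the proof.

## 5 Characterizing the Remaining Advantage

We next show which costs cannot be removed. The instances below have no context, and the pooling networks may read the unperturbed history.

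**Theorem 4 (Necessary depth, size and dependence).** *Let $\gamma\le1/6$. Each item gives a distribution of $(H,Y)$ and an $s$-bit recurrent score $f$.*

*(a) Let $\delta\le1/32$, $R=\lfloor\ln(1/(4\delta))/(6\gamma)\rfloor$, and let $M$ be even. There is an instance with $\kappa=0$, $J=R$, $s=O(\log(MR/\gamma))$ and $\mathrm{AUC}(f(\widetilde H))\ge\frac12+2\delta$. Every pooling network of depth below $R$ and size $W$ has AUC at most $\frac12+2R\sqrt{W/M}$.*

*(b) For $M\ge144$, there is an instance with $\kappa\le72$, $J=2$, $s=2M$ and $\mathrm{AUC}(f(\widetilde H))\ge7/8$. Every pooling network of size $W$ has AUC at most $\frac12+12\sqrt{W/M}$.*

*(c) For $R\ge2$, there is an instance with $\kappa=O(R^5\log R)$, $J=1$, $s=O(\log R)$ and $\mathrm{AUC}(f(\widetilde H))\ge0.9$. Every pooling network of size below $R$ has AUC at most $0.7$.*

By (a) and Theorem 3, **the worst-case depth needed for polynomial size under Poisson counts is $\Theta(\gamma^{-1}\log(1/\delta))$.** Below that order, the size can be $2^{\Omega(s)}$.

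Part (b) shows that the dependence on $s$ in Theorem 1 is optimal up to logarithms. Its score is a co-occurrence count. This agrees with the finding of Anonymous (2027) that supplying co-occurrence features helps more than changing the processor. Part (c) shows that some polynomial cost in $\kappa$ is necessary. Appendix D proves all three parts.

## 6 Conclusion

With a small deletion rate, shuffling within windows and bounded dependence, sum pooling reproduces any recurrent predictor at nearly linear size. Models with many passes can also be matched, with polynomial width when the other parameters are fixed.

These are existence results. Encoders and readouts are unrestricted, they use the reference means, and the polynomial exponents are large. Heterogeneity that the context does not capture can make $\kappa$ proportional to history length, in which case the bounds give no compression. Unrestricted self-attention is not covered, since its bandwidth can grow with the history.

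## A Poisson Tools

Errors of order $\delta$ become $\delta$ after rescaling. Marks of zero reference intensity almost surely do not occur, so we discard them.

Let $X\sim\mathrm{Poi}(\nu)$, and let $e_m$ denote one additional event with mark $m$. We use the Mecke identity $\mathbb E[X(m)f(X)]=\nu(m)\mathbb Ef(X+e_m)$. Define the *first-order effect*

$$\nabla f(m)=\mathbb Ef(X+e_m)-\mathbb Ef(X).$$

By Mecke, the orthogonal projection of $f$ onto affine functions of $X$ is $\mathbb Ef+\sum_m\nabla f(m)(X(m)-\nu(m))$. Its squared norm is $(\mathbb Ef)^2+\|\nabla f\|_{L^2(\nu)}^2$.

The function $\psi(x)=x\ln x-x+1$ satisfies, for $x\ge0$,

$$(\sqrt x-1)^2\le\psi(x),\qquad(\min\{x,2\}-1)^2\le3\psi(x),\qquad(x-2)_+\le\psi(x).\tag{1}$$

If a law $Q$ on count vectors has mean $L\nu$, expanding the Poisson likelihood ratio gives

$$\mathrm{KL}(Q\|\mathrm{Poi}(\nu))=\mathrm{KL}(Q\|\mathrm{Poi}(L\nu))+\int\psi(L)\,d\nu.\tag{2}$$

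Let $X_j\sim\mathrm{Poi}(\nu_j)$ be independent blocks, and let $I$ be a set of blocks. Write $f_I$ for the orthogonal projection of $f$ onto the span of the products $\prod_{j\in I}(X_j(m_j)-\nu_j(m_j))$.

**Lemma 5 (Thinning).** *Let $Z$ be a Poisson count vector. Independently discard each event with probability $\gamma$, and otherwise send it to a random block. The block's law may depend on the event's type, but gives each block probability at most $1/r$. For every square-integrable function $f$ of the block counts and every $D\le\infty$,*

$$\Big\|\mathbb E\Big[f-\sum_{|I|\le D}f_I\,\Big|\,Z\Big]\Big\|_2\le\max\Big\{\frac1{\gamma\sqrt r},\,(1-\gamma)^{D/2}\Big\}\|f\|_2 .$$

*Proof.* Let $f^{(d)}(x_1,\dots,x_d)$ be the expected $d$-fold difference of $f$ under insertion of the points $x_1,\dots,x_d$. The Fock space identity states that $\|f\|_2^2=\sum_{d\ge0}\|f^{(d)}\|^2/d!$, with norms taken under powers of the intensity (Last & Penrose, 2011). In the associated orthogonal expansion, $f_I$ corresponds to tuples with exactly one point in each block of $I$ and no other points. The kernels of $h=f-\sum_{|I|\le D}f_I$ therefore vanish unless $d>D$ or two points share a block.

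The $d$th kernel of $\mathbb E[h\mid Z]$ is the average of $h^{(d)}$ over independent routings of its $d$ points. A routing that discards a point contributes zero. By Cauchy–Schwarz, the squared norm of this kernel is at most $\|h^{(d)}\|^2$ times the largest probability of a contributing routing. For $d\le D$, that probability is at most $\binom d2(1-\gamma)^d/r\le1/(\gamma^2r)$. For $d>D$, it is at most $(1-\gamma)^D$. Sum over $d$ and use $\|h\|_2\le\|f\|_2$. □

## B Recurrent Models: Proof of Theorem 1

A *test* is a function $v$ from states to $[-1,1]$. For a Markov kernel $K$, write $Kv(X)=\sum_zK(z\mid X)v(z)$.

### B.1 Replacing One Block

**Lemma 6.** *Let $X\sim\mathrm{Poi}(\nu)$, let $K$ be a kernel with at most $2^s$ outputs, and let $0<\epsilon\le1/2$. There are a set $F\subseteq\mathcal M$ and a map $g:\mathcal M\to\mathbb R^d$ with $|g|\le1$ and*

$$d+\nu(F)=O\big(\epsilon^{-8}s\log(s/\epsilon)\big)$$

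*for which the following holds. Put $V=\sum_mX(m)g(m)$ and $S=(X|_F,\,V+\epsilon\xi)$, where $\xi$ is an independent standard Gaussian vector. Let $K'$ form $S$ and then sample from the conditional law of $K$'s output given $S$. For every test $v$, the difference $\Delta=Kv-K'v$ satisfies*

$$\mathbb E\Delta=0,\qquad\|\nabla\Delta\|_{L^2(\nu)}\le4\epsilon,\qquad\|\nabla\Delta\|_\infty\le4\epsilon .$$

*Proof.* **Step 1: Bound the total influence of events.** Let $P$ and $P^m$ be the laws of the output $z$ on inputs $X$ and $X+e_m$. Set

$$h(m)=\sum_z\big(\sqrt{P^m(z)}-\sqrt{P(z)}\big)^2.$$

By Mecke, $\mathbb E[X(m)\mid z]=\nu(m)P^m(z)/P(z)$. Apply (1) and (2) to the law of $X$ given $z$, and average over $z$. This gives $\int h\,d\nu\le I(X;z)\le s$.

Let $d_0$ be the least positive integer with $d_0\epsilon^2\ge4s(3+\ln d_0)$. Then $d_0=O(\epsilon^{-2}s\log(s/\epsilon))$. The set $F_1=\{h>s/d_0\}$ has mass at most $d_0$, and $h\le\epsilon^2$ outside it.

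**Step 2: Select aggregate directions.** Work with functions in $L^2(\nu)$ that vanish on $F_1$. Suppose some test $v_i$ has $\mathbf 1_{F_1^c}\nabla Kv_i$ at distance more than $\epsilon$ from the span of $g_1,\dots,g_{i-1}$. Let $g_i$ be its normalized residual, and repeat. The $g_i$ are orthonormal, and $\langle g_i,\nabla Kv_i\rangle>\epsilon$.

We claim that this stops before $d_0$ steps. Otherwise, use the first $d_0$ directions to define

$$g=(g_i)_i,\qquad \ell=|g|^2,\qquad \mathbf v=(v_i)_i,\qquad u_z(m)=\langle\mathbf v(z),g(m)\rangle .$$

Cauchy–Schwarz, first in $z$ and then in $m$, gives

$$(d_0\epsilon)^2<\Big(\int\sum_z(P^m-P)(z)\,u_z\,d\nu\Big)^2\le\int_{F_1^c}h(1+\ell)\,d\nu\cdot2\int\frac{\sum_z(P^m+P)(z)\,u_z^2}{1+\ell}\,d\nu .$$

The first integral on the right is at most $2s$, since $\int\ell\,d\nu=d_0$. In the second, orthonormality bounds the $P$ term by $d_0$. By Mecke, the $P^m$ term equals $\mathbb E[\mathbf v(z)^\top\Sigma\,\mathbf v(z)]\le d_0\mathbb E\|\Sigma\|$, where

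$$\Sigma=\sum_mX(m)\frac{g(m)g(m)^\top}{1+\ell(m)} .$$

A sum of independent positive semidefinite $d_0\times d_0$ matrices, each of norm at most one, has expected norm at most $(e-1)\|\mathbb E\Sigma\|+\ln d_0$ (Tropp, 2015, Theorem 5.1.1). This extends to Poisson sums by binomial approximation and Fatou's lemma. Here $\mathbb E\Sigma\preceq I$. Hence $d_0\epsilon^2<4s(e+\ln d_0)$, a contradiction.

Now let $g$ consist of the $d<d_0$ selected directions. Put $F=F_1\cup\{|g|>\epsilon^3\}$, so that $\nu(F)\le d_0+d_0\epsilon^{-6}$, and reset $g$ to zero on $F$. Then $|g|\le\epsilon^3$ and $\int gg^\top d\nu\preceq I$. For every test, outside $F$,

$$\nabla Kv=\langle c,g\rangle+\varrho_1,\qquad|c|\le1,\quad\|\varrho_1\|_{L^2(\nu)}\le\epsilon.\tag{3}$$

**Step 3: Expand the replacement kernel.** Let $\Psi(S)=\mathbb E[Kv(X)\mid S]$, so that $K'v=\mathbb E[\Psi\mid X]$. Set $\varphi(y)=\mathbb E\Psi(X|_F,V+\epsilon y)$. The Hermite expansion of $\varphi$ gives symmetric tensors $c_l$ with $\sum_l\|c_l\|^2\le1$ and $c_1=\mathbb E[\Psi\xi]$ such that

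$$\mathbb E\varphi(\xi+y)=\sum_{l\ge0}\langle c_l,y^{\otimes l}\rangle/\sqrt{l!}.$$

Inserting an event $m\notin F$ amounts to taking $y=g(m)/\epsilon$. Using $\int gg^\top d\nu\preceq I$ for one tensor factor and $|g|\le\epsilon^3$ for the others, we get $\|\langle c_l,g^{\otimes l}\rangle\|_{L^2(\nu)}\le\epsilon^{3(l-1)}$. Thus, outside $F$,

$$\nabla K'v=\langle c_1/\epsilon,g\rangle+\varrho_2,\qquad\|\varrho_2\|_{L^2(\nu)}\le\sum_{l\ge2}\epsilon^{2l-3}\le2\epsilon.\tag{4}$$

The same expansion gives $|\nabla K'v|\le\sum_{l\ge1}\epsilon^{2l}\le\epsilon$ outside $F$.

**Step 4: Compare first-order effects.** The residual $Kv-\Psi$ is orthogonal to every square-integrable function of $S$. Testing it against $1$ gives $\mathbb E\Delta=0$. Testing against $X(m)$ gives $\nabla\Delta(m)=0$ for $m\in F$. Testing against $V+\epsilon\xi$ gives

$$\int g\,\nabla\Delta\,d\nu=\mathbb E[(Kv-\Psi)V]=\epsilon c_1 .$$

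Together with (3) and (4), this yields

$$\|\nabla\Delta\|^2\le\langle c-c_1/\epsilon,\,\epsilon c_1\rangle+3\epsilon\|\nabla\Delta\|\le\epsilon^2/4+3\epsilon\|\nabla\Delta\|,$$

so $\|\nabla\Delta\|\le4\epsilon$. Finally, $|\nabla Kv|\le2\sqrt h\le2\epsilon$ outside $F$, which proves the uniform bound. □

### B.2 Replacing a Group of Blocks

Let $Z\sim\mathrm{Poi}(\lambda)$. Discard each event with probability $1/2$, and otherwise assign it uniformly to one of $r\ge2$ blocks. Block $j$ updates an $s$-bit state by a kernel $K_j$. Apply Lemma 6 to every block and incoming state, with $\nu=\lambda/(2r)$ and $\epsilon=r^{-3/2}$. For a starting state and a test $v$, define

$$f=K_1\cdots K_rv-K_1'\cdots K_r'v,\qquad\mathcal E(Z)=\mathbb E[f\mid Z].$$

The next lemma controls this error when $Z$ has a different law.

**Lemma 7.** *Let $r^{-1/2}\le\alpha\le1$. Let $Q$ have mean $L\lambda$, where $\int\psi(L)\,d\lambda\le\alpha$, and put $x=\mathrm{KL}(Q\|\mathrm{Poi}(L\lambda))$. Then*

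$$|\mathbb E_Q\mathcal E|=O\big(\alpha^{3/2}+\sqrt{\alpha x}+x\big).$$

*Proof.* **Step 1: Work under the reference law.** Write

$$f=\sum_jK'_1\cdots K'_{j-1}(K_j-K_j')K_{j+1}\cdots K_rv .$$

With the other blocks fixed, term $j$ is a mixture of differences $\Delta$ from Lemma 6. Its projection onto functions affine in block $j$ therefore has norm at most $4\epsilon$. The map $f\mapsto\sum_If_I$ is the product of these commuting projections, so $\|\sum_If_I\|_2\le4r\epsilon$. Lemma 5 with $\gamma=1/2$ and $D=\infty$ now gives $\|\mathcal E\|_2\le4r\epsilon+4/\sqrt r$.

The blocks are independent, and $K_j$ and $K'_j$ have equal means. Hence $\mathbb E\mathcal E=0$. An inserted event enters at most one block, where the uniform bound of Lemma 6 applies. In summary,

$$|\mathcal E|\le2,\qquad\mathbb E\mathcal E=0,\qquad\|\mathcal E\|_2\le8\alpha,\qquad\max_m|\mathbb E\mathcal E(Z+e_m)|\le4\alpha.\tag{5}$$

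**Step 2: Change the intensity.** Under $\bar Q=\mathrm{Poi}(L\lambda)$, write $Z=Z_1+Z_2$, with independent Poisson parts of means $\min\{L,2\}\lambda$ and $(L-2)_+\lambda$. By (1), the density $\omega$ of $Z_1$ with respect to $\mathrm{Poi}(\lambda)$ satisfies

$$\|\omega-1\|_2^2=\exp\Big(\int(\min\{L,2\}-1)^2d\lambda\Big)-1=O(\alpha).$$

Also, $Z_2$ has expected size at most $\alpha$. We use (5) and Cauchy–Schwarz in three cases.

- If $Z_2$ is empty, $\mathcal E$ has conditional mean $O(\alpha^{3/2})$. Its conditional second moment is at most $2\|\omega\|_2\|\mathcal E\|_2=O(\alpha)$.
- One event occurs with probability at most $\alpha$. The conditional mean is then $O(\sqrt\alpha)$, whatever its mark.
- Two or more events occur with probability at most $\alpha^2$.

Therefore $|\mathbb E_{\bar Q}\mathcal E|=O(\alpha^{3/2})$ and $\mathbb E_{\bar Q}\mathcal E^2=O(\alpha)$.

**Step 3: Change the law.** Put $a=\sqrt Q-\sqrt{\bar Q}$, so that $\sum a^2\le x$ by (1). Since $Q-\bar Q=2a\sqrt{\bar Q}+a^2$,

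$$|\mathbb E_Q\mathcal E-\mathbb E_{\bar Q}\mathcal E|\le2\sqrt{x\,\mathbb E_{\bar Q}\mathcal E^2}+2x .\qquad\square$$

### B.3 Completing the Simulation

*Proof of Theorem 1.* **Step 1: Bound the density.** Let $P_0=\mathrm{Poi}(\mu)$ and $f=dP_N/dP_0$. Since $\mathbb E_{P_N}(\ln f)_+\le\kappa+1$, conditioning on $\ln f\le(\kappa+1)/\delta$ changes the law by at most $\delta$. We may therefore assume $f\le e^{\kappa'}$, where $\kappa'=1+(\kappa+1)/\delta$.

**Step 2: Define an ideal simulation.** Give each event an independent uniform label in $[0,1]$. Retain labels at most $1-\gamma$ and rescale them to times in the event's window. This realizes $\widetilde H$. Set

$$G=\Big\lceil\frac{8\kappa'}\gamma\Big(\frac{J\kappa'}{\gamma\delta}\Big)^2\Big\rceil,\qquad\beta=\frac{1-\gamma}G,\qquad\alpha=\frac{8\kappa'}{\gamma G},\qquad r=\lceil\alpha^{-2}\rceil .$$

In each window, split the retained labels into $G$ groups of length $\beta$, and split each group into $r$ equal blocks. There are $k=JGr=\Lambda^{O(1)}$ blocks.

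Given the block counts, times within blocks are independent and uniform. The model therefore acts through kernels $K_j$ on block counts, and these kernels do not depend on $P_N$. Replace them by the kernels $K_j'$ of Section B.2, taking $\lambda=2\beta\mu_w$ in window $w$.

Fix a test $v$ of the final state. The difference between its real and simulated expectations is linear in $P_N$ and vanishes at $P_0$. Replacing $P_N$ by $(P_N+P_0)/2$ halves this difference. In Steps 3 and 4 we may thus also assume $f\ge1/2$.

**Step 3: Make a short stretch nearly Poisson.** Fix a window $w$. Let $X_u$ count its events with labels at most $u$, and define

$$f_u(X_u)=\mathbb E_{P_0}[f\mid N_{-w},X_u],\qquad L_u(m)=\frac{f_u(X_u+e_m)}{f_u(X_u)},\qquad\Phi(u)=\mathbb E_{P_0}[f_u\ln f_u].$$

Here $N_{-w}$ denotes the other windows, which we suppress as an argument. Given $(N_{-w},X_u)$, the remaining counts have density at most $2e^{\kappa'}$ with respect to $\mathrm{Poi}((1-u)\mu_w)$. By Mecke, their mean is $(1-u)L_u\mu_w$. Equation (2) gives the pointwise bound

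$$\int\psi(L_u)\,d\mu_w\le\frac{2\kappa'}{1-u}.\tag{6}$$

Under $P_0$, the process $X_u$ gains an event $m$ at rate $\mu_w(m)$, and $\partial_uf_u=-f_u\int(L_u-1)\,d\mu_w$. Since $f$ is bounded above and away from zero, we may differentiate to obtain

$$\Phi'(u)=\mathbb E_{P_0}\Big[f_u\int\psi(L_u)\,d\mu_w\Big]=\mathbb E_{P_N}\int\psi(L_u)\,d\mu_w .$$

Let $Q_u$ be the conditional law of $X_{u+2\beta}-X_u$ given $(N_{-w},X_u)$. Its mean is $L_u\lambda$. Put $x_u=\mathrm{KL}(Q_u\|\mathrm{Poi}(L_u\lambda))$. The chain rule and (2) give

$$\mathbb E_{P_N}x_u=\Phi(u+2\beta)-\Phi(u)-2\beta\Phi'(u)=\int_0^{2\beta}\big(\Phi'(u+t)-\Phi'(u)\big)\,dt .$$

We have $2\beta\le\gamma/4$, and (6) gives $0\le\Phi'\le8\kappa'/\gamma$ on $[0,1-\gamma/4]$. Integrate over $u\in[1-\gamma,1-\gamma/2]$. For each $t$, the two integrals of $\Phi'$ cancel except on end intervals of length $t$. The average of $\mathbb Ex_u$ is therefore at most $32\kappa'\beta^2/\gamma^2$. Using (6) once more, some $u$ in this range satisfies

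$$\mathbb Ex_u\le\alpha^2,\qquad\int\psi(L_u)\,d\lambda\le\alpha\quad\text{pointwise}.\tag{7}$$

**Step 4: Replace groups in chronological order.** Consider a group with label interval $I$ in window $w$. Earlier groups already use simulated kernels, and later groups use real ones.

Condition on all labeled events of other windows, and on those of window $w$ with labels in $[0,u+\beta]\setminus I$. This reveals every other group. It fixes both the law of the incoming state and the test applied to the outgoing state.

Let $Z$ count the events with labels in $I\cup(u+\beta,u+2\beta]$. Given $Z$, each such event lies in $I$ with probability $1/2$, and then in a uniform block. The conditional replacement error is therefore a mixture of the quantities bounded in Lemma 7.

The revealed label set has measure $u$, and the label set of $Z$ has measure $2\beta$. Since labels are independent and uniform, (7) applies to the conditional law of $Z$. By Lemma 7 and Jensen's inequality, the expected error is $O(\alpha^{3/2})$. Summing over groups gives

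$$O(JG\alpha^{3/2})=O(J\kappa'\sqrt\alpha/\gamma)=O(\delta).$$

The simulation depends on neither $v$ nor $P_N$, so this bounds total variation for every admissible law.

**Step 5: Implement each block by one finite-precision layer.** The current simulated state specifies $F$ and $g$. Let $\bar\nu$ bound $\nu(F)$ over all blocks and states, and put $t=\lceil2\bar\nu+\kappa'+\ln(k/\delta)\rceil$.

Identify marks with distinct elements of a prime field $\mathbb Z_q$, where $q>t$. Pool the number of the block's events in $F$ and the first $t$ power sums of their marks. If there are at most $t$ such events, Newton's identities determine the polynomial having their marks as roots. This recovers $X|_F$.

Under $P_0$, a block is independent of its incoming state in the ideal simulation. A Poisson variable of mean $a$ exceeds $2a+y$ with probability at most $e^{-y}$. Hence some block exceeds capacity with probability at most $\delta e^{-\kappa'}$. The same bound holds for the event that the history has more than $n'=2n+\kappa'+\ln(1/\delta)$ events. Under $P_N$, both probabilities are at most $\delta$.

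Finally, round the coordinates of $g$ to multiples of $\eta=\epsilon\delta/(kn'\sqrt{d_0})$ and pool the resulting integers. Taking $q>4n'/\eta$ prevents overflow. Rounding moves $V$ by at most $\epsilon\delta/k$, so it changes the law of $V+\epsilon\xi$ by at most $\delta/k$. The Gaussian noise and the next state are drawn using the seed.

The resulting network can be coupled to the ideal simulation with failure probability $O(\delta)$. It has depth $k$, width $O(k(t+d_0))=\Lambda^{O(1)}s\log(2s)$, and the stated word length. □

*Proof of Corollary 2.* We have

$$\mathbb E\,\mathrm{KL}(P_{N\mid C,Y}\|\mathrm{Poi}(\mu_C))\le\kappa+I(N;Y\mid C)\le\kappa+1 .$$

Apply Theorem 1 for each context with parameter $(\kappa+1)/\delta$, and use the model's own readout. By Markov's inequality, the two laws of $(C,Y,\text{score})$ differ by at most $2\delta$. Since labels are balanced within groups, the AUCs differ by $O(\delta)$. For depth one, pool every block's features for all $2^s$ incoming states, and run the simulation in the readout. □

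## C Bounded Bandwidth: Proof of Theorem 3

*Proof.* **Step 1: Reduce AUC to estimation.** Primes denote an independent query in the same group. Let $A\in[-1,1]$ be the rank of the perturbed score, $A=\mathbb E[\operatorname{sgn}(f-f')\mid f,B]$, and let $\bar A=\mathbb E[A\mid N,C]$. Balance gives $\mathrm{AUC}(f)=\frac12+2\mathbb E[YA]$.

Suppose a network uses independent randomness to compute an estimate $\widehat A\in[-1,1]$. Let its score be $g=\mathbb E[Y\mid\widehat A,C]$. As in Anonymous (2027, Appendix E.1), a posterior score satisfies

$$\mathrm{AUC}(g)=\tfrac12+\mathbb E|g-g'|,\tag{8}$$

and is optimal among scores using the same information. Moreover,

$$2\mathbb E[gA]=\mathbb E[(g-g')\operatorname{sgn}(f-f')]\le\mathbb E|g-g'|,\qquad\mathbb E[(Y-g)A]=\mathbb E[(Y-g)(\bar A-\widehat A)].$$

Thus $\mathrm{AUC}(g)\ge\mathrm{AUC}(f)-4\mathbb E\zeta$, where $\zeta=|\bar A-\widehat A|/2\in[0,1]$.

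Write $\mathbb E_0$ for expectation under the reference laws. The entropy variational inequality gives $t\,\mathbb E\zeta\le\kappa+(e^t-1)\mathbb E_0\zeta$ for $t>0$. Taking $t=1+\kappa/\delta$, it suffices to estimate $\bar A$ within $O(\delta_0)$ in $L^2$ under each reference law. We fix a context and work under its reference from now on.

**Step 2: Keep low-order terms.** Cut each window into $r=\lceil(\gamma\delta_0)^{-2}\rceil$ equal blocks. Put

$$k=Jr,\qquad D=\lceil2\gamma^{-1}\ln(1/\delta_0)\rceil,\qquad\Gamma=kb+2\ln(1/\delta_0).$$

Fix the protocol's randomness, including the randomness used to assign times within blocks. It will be resampled in each repetition below. The protocol is now a binary tree of depth at most $kb$ on the independent block counts $X_j\sim\mathrm{Poi}(\nu_j)$.

The inputs reaching a node $u$ form a product set $\prod_jR_{u,j}$. For reachable $u$, define

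$$p_{u,j}=\mathbb P(X_j\in R_{u,j}),\qquad p_u=\prod_jp_{u,j},\qquad L_{u,j}(m)=\frac{\mathbb P(X_j+e_m\in R_{u,j})}{p_{u,j}} .$$

Call $u$ *good* if $p_u\ge\delta_0^22^{-kb}$. For good nodes, Mecke and (2) give $\int\psi(L_{u,j})\,d\nu_j\le\ln(1/p_{u,j})\le\Gamma$.

Set $A$ to zero on leaves that are not good. This changes it by at most $\delta_0$ in $L^2$. By Lemma 5, it suffices to estimate the conditional mean given $N$ of $\sum_{|I|\le D}A_I$. Summing over leaves $\tau$, we have

$$A_I=\sum_\tau p_\tau A(\tau)\prod_{j\in I}\langle L_{\tau,j}-1,\,X_j-\nu_j\rangle,\tag{9}$$

where the brackets denote a sum over marks.

**Step 3: Separate retrieval from aggregation.** Let $j(u)$ be the party that wrote the last bit of $u$. Only this party's ratio $L$ changes at $u$. For good $u$, let $E_u$ contain the marks whose ratio for this party exceeds $2$ for the first time at $u$. For other nodes, let $E_u=\varnothing$. By (1), $\nu_{j(u)}(E_u)\le3\Gamma$.

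For a good leaf $\tau$, let $E$ be the disjoint union of party $j$'s sets along its path, so that $\nu_j(E)\le3\Gamma^2$. Write the $j$th factor in (9) as

$$\ell_{\tau,j}+\sum_{m\in E}X_j(m)L_{\tau,j}(m),\qquad\ell_{\tau,j}=\langle L_{\tau,j}\mathbf 1_{E^c}-1,\,X_j-\nu_j\rangle-\int_EL_{\tau,j}\,d\nu_j .$$

The statistic $\ell_{\tau,j}$ is affine in the counts, with coefficients in $[-1,1]$. By (1), its variance is at most $6\Gamma^2$ and its mean has magnitude at most $7\Gamma^2$. Hence $\|\ell_{\tau,j}\|_2\le10\Gamma^2$.

Expanding all products gives at most $(2k+1)^D$ terms. Each uses $\ell$ on a set $I_0$ of blocks and the second summand on a disjoint set $U$, with $|I_0|+|U|\le D$.

**Step 4: Estimate one term recursively.** Let $x$ list marks already retrieved, one from each of some blocks outside $U\cup I_0$. Let $P^x$ be the transcript law on fresh Poisson blocks with these events inserted. Thus $P^x(u)=p_u\prod_jL_{u,j}(x_j)$. Define

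$$V(u,U,x)=\sum_{\tau\succeq u}P^x(\tau\mid u)A(\tau)\prod_{j\in I_0}\ell_{\tau,j}\prod_{j\in U}\ \sum_{\substack{u\prec u'\preceq\tau\\ j(u')=j}}\ \sum_{m\in E_{u'}}X_j(m)L_{\tau,j}(m).$$

The desired term is $V(\mathrm{root},U,\varnothing)$. If $U$ is empty, sample $\tau$ from $P^x(\cdot\mid u)$ and compute its $\ell$ statistics in one layer. Return $A(\tau)\prod_j\ell_{\tau,j}$, or zero if $\tau$ is not good.

Otherwise, group the summands by their earliest node $u'$. Writing $j=j(u')$, we obtain

$$V(u,U,x)=\sum_{u'\succ u,\ j\in U}\ \sum_{m\in E_{u'}}X_j(m)\,P^x(u'\mid u)\,L_{u',j}(m)\,V(u',U\setminus\{j\},x\cup\{m\}).$$

Terms of zero probability are omitted. To estimate this sum, draw one path from $P^x(\cdot\mid u)$. For each node $u''$ on it, consider both children $u'$. If $j(u')\in U$, retrieve that block's events in $E_{u'}$. All these retrievals fit in one layer of power sums, as in Appendix B.3. Recurse on each retrieved event with weight

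$$P^x(u'\mid u'')L_{u',j}(m)=\frac{p_{u',j}}{p_{u'',j}}L_{u',j}(m)\le L_{u'',j}(m)\le2 .$$

The first inequality holds because $R_{u',j}\subseteq R_{u'',j}$, and the second by the definition of $E_{u'}$. The weighted sum is unbiased given the blocks. It uses at most $|U|+|I_0|\le D$ layers.

**Step 5: Bound variance and width.** A call considers at most $2\Gamma$ children. Each child has a Poisson number of retrieved events, with mean at most $3\Gamma$ and $L^2$ norm at most $4\Gamma$. Its recursive calls read only other blocks. Conditioning on the retrieved block and using Minkowski's inequality, each level multiplies the $L^2$ bound by at most $16\Gamma^2$. The estimate of one term thus has norm at most $(16\Gamma^2)^D$. Similarly, its expected number of calls and retrieved events is $\Gamma^{O(D)}$.

Sum the estimates of all terms. Average $\Gamma^{O(D)}\delta_0^{-2}$ parallel repetitions, each with a fresh perturbation and fresh protocol randomness. Repetitions are independent given $N$, so their average is within $O(\delta_0)$ of $\bar A$ in $L^2$. Clip it to $[-1,1]$.

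Cap the total number of calls and retrieved events at $\delta_0^{-2}$ times the bound on its expectation, and output zero if the cap is exceeded. By Markov's inequality, this adds $O(\delta_0)$ in $L^2$. Rounding the coefficients of the centered statistics to multiples of $\eta$ adds at most $\eta\sqrt n\,\Gamma^{O(D)}$. Words of the stated length make both rounding and overflow errors $O(\delta_0)$. The total width is $(\Gamma/\delta_0)^{O(D)}$, as required. □

## D Remaining Advantage: Proof of Theorem 4

**Lemma 8 (Pointer chasing).** *Let $M$ be even, and let $\pi_1,\dots,\pi_R:[M]\to[M]$ be uniform random maps. Suppose the history is a union of parts $H_1,\dots,H_R$, where the pairs $(\pi_w,H_w)$ are independent. Put $x_0=1$ and $x_w=\pi_w(x_{w-1})$, and let $Y$ be the parity of $x_R$. Every pooling network of depth below $R$ and size $W$ has AUC at most $\frac12+2R\sqrt{W/M}$.*

*Proof.* Fix the seed and give $(\pi_w,H_w)$ and its tags to party $w$. In each layer, all parties simultaneously announce their partial sums. Each sends at most $W$ bits in total. After layer $t$, let party $t$ also reveal $x_t$, and call the resulting transcript $\Pi_t$. The parties' data remain independent given the transcript.

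Let $a_t$ be the expected total variation distance of $x_{t+1}$ from uniform, given $\Pi_t$. Then $a_0=0$. For $1\le t<R$, let $\Pi'$ consist of $\Pi_{t-1}$ and party $t+1$'s message in layer $t$. By conditional independence, $\pi_{t+1}$ has the same law given $\Pi_t$ as given $\Pi'$. Likewise, $x_t$ has the same law given $\Pi'$ as given $\Pi_{t-1}$.

Let $d(x)\in[0,1]$ be the distance of $\pi_{t+1}(x)$ from uniform given $\Pi'$. The transcript $\Pi'$ carries at most $W$ bits about $\pi_{t+1}$, whose values are independent. Pinsker's inequality therefore gives

$$a_t=\mathbb E\,d(x_t)\le a_{t-1}+\mathbb E\frac1M\sum_xd(x)\le a_{t-1}+\sqrt{W/M}.$$

Thus the posterior of $Y$ given the seed and transcript differs from $1/2$ by at most $R\sqrt{W/M}$ on average. Apply (8). □

*Proof of Theorem 4.* **Part (a).** A mark consists of a source in $[M]$, a target in $[M]$, and a priority in $[L]$, where $L=\lceil\gamma^{-2}\rceil$. In each of $R$ windows, counts are independent Poisson variables of mean $\ln(1/\gamma)/(ML)$, and times are uniform.

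Let $\pi_w(x)$ be the target of an event of least priority among those with source $x$ in window $w$. Break ties at random, and use an independent uniform target if there is no such event. Define $Y$ as in Lemma 8, which gives the bound for pooling networks.

The recurrent model stores the window index, its current pointer and the best surviving event from that pointer. It advances at each window change, using a uniform target if it found no event. This takes $O(\log(MR/\gamma))$ bits.

For a given source, there is no event with probability $\gamma$. The least priority is tied with probability at most $\ln(1/\gamma)/L\le\gamma$. A unique best event is deleted with probability $\gamma$. Hence the model selects the correct event in every window with probability at least $(1-3\gamma)^R\ge e^{-6\gamma R}\ge4\delta$.

For each source, selection is independent of the targets. If the model selects the correct event in the last window, the two final pointers are equal and uniform. Otherwise they are independent and uniform. Scoring by the parity of the final pointer thus gives AUC at least $\frac12+2\delta$.

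**Part (b).** Use $M$ marks and two windows. Independently for each mark given $Y$, draw two unbiased presence bits with correlation $\rho Y$, where $\rho=12/\sqrt M$. A present mark receives a $\mathrm{Poi}(\ln2)$ count conditioned to be positive, with uniform times. When $Y=0$, the table is exactly Poisson. Convexity gives $\kappa\le M\rho^2/2=72$.

The model stores the $2M$ surviving presence bits and counts marks present in both windows. The two class means differ by at least $(1-\gamma)^2M\rho/4\ge2\sqrt M$, and each variance is at most $M/4$. Chebyshev's inequality gives AUC at least $7/8$.

A pooling network of size $W$ yields a $2W$-bit protocol between the two windows. We use the following result of Hadar et al. (2019, equation (10)). For independent pairs of unbiased bits, the relative entropy between transcript laws at correlations $\rho$ and $0$ is at most $\rho^2$ times the information the transcript carries about the inputs. By Pinsker's inequality, the two class-conditional score laws are within total variation $\rho\sqrt W$. The AUC is therefore at most $\frac12+\rho\sqrt W$.

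**Part (c).** Take $M=100R^3$, and draw independent maps and the label as in Lemma 8. In a single window of unit length, each mark $(w,x,\pi_w(x))$ arrives at rate $12R$. Use the reference that assigns mean $12R/M$ to every triple. Convexity gives $\kappa\le12R^2M\ln M=O(R^5\log R)$.

The model stores $(w,x_{w-1})$ and waits for a matching event before advancing. Such events survive at rate at least $10R$. If the stream continued indefinitely, the expected total waiting time would be at most $1/10$. The model therefore finishes with probability at least $0.9$, independently of $Y$. Scoring $Y$ on success and $1/2$ otherwise gives AUC at least $0.9$.

A network of size below $R$ has fewer than $R$ nonempty layers. By Lemma 8, its AUC is at most $\frac12+2R\sqrt{R/M}=0.7$. □
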